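# THE WEAK HOMOTOPY TYPE OF THE SPACE OF REGULAR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems $\max\{f_1(x),\dots,f_m(x)\}\to\min$, $x\in R^n$, with $m\ge2$ functions of class $C^k$, the first $r$ of them convex, whose maximum majorizes a fixed locally bounded coercive function. A problem is regular if the active gradients are affinely independent at every point of minimum. In the topology of local $C^k$ convergence, the regular problems form a space weakly homotopy equivalent to an explicit wedge of spheres and $n$-fold suspensions of Stiefel manifolds. This space is weakly contractible if $r=0$. If $r\ge1$, it is $(n-1)$-connected but not $n$-connected. For $r=m$ and $n\ge2$ we compute a complete set of invariants of $n$-spheres in it from the Lagrange multipliers and the gradients.

*Mathematics subject classification:* 49J35, 90C31, 55P15.

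*Key words and phrases:* Minimax problem, parametric family, homotopy type, Stiefel manifold.

## 1. Introduction

Zaslavski [10] studied the problems $\max\{f,g\}\to\min$ on $R^n$ with $f$ convex. He proved that those having a point of minimum at which $f=g$ and $\nabla f=\nabla g$ form a closed nowhere dense set $G$. For related generic properties of nonlinear programs see [8]. Degeneracies that survive small perturbations of families with few parameters are classified in [1, 3].

These results concern small perturbations, and we ask a global question. Suppose that a family of problems is nondegenerate on the boundary of its parameter domain. Can it be made nondegenerate everywhere by a change in the interior, however large? The answer depends on the homotopy type of the complement of $G$. We determine its weak homotopy type for any number of functions, any number of which are required to be convex. Complements of discriminants are a classical subject in singularity theory [9], but we know of no such computation for minimax problems.

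Fix integers $n,k\ge1$, $m\ge2$ and $0\le r\le m$, and put
$$[m]=\{1,\dots,m\},\qquad C=\{1,\dots,r\},\qquad N=[m]\setminus C .$$
Let $\phi:R^n\to R$ be bounded on bounded sets and tend to $\infty$ as $|x|\to\infty$. Denote by $\mathscr M$ the set of all $f=(f_1,\dots,f_m)\in C^k(R^n)^m$ such that $f_i$ is convex for $i\in C$ and
$$F_f:=\max\{f_1,\dots,f_m\}\ge\phi. \tag{1.1}$$
We give $\mathscr M$ the topology of uniform convergence on bounded sets of all derivatives of order at most $k$. This is the weak topology of [10], and it is the only one considered here.

Call $f\in\mathscr M$ *regular* if, at every minimizer $z$ of $F_f$, the gradients $\nabla f_i(z)$ with $f_i(z)=F_f(z)$ are affinely independent. This is the linear independence constraint qualification for the program $\min\{t: f_i(x)\le t,\ i\in[m]\}$. Let $\mathscr R$ be the set of regular problems. For $m=2$ it is the set $\mathscr M\setminus G$ of [10] if $r=1$, and the set $\mathscr M_{co}\setminus G$ if $r=2$.

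Let $\mathscr M'$ consist of those $f\in\mathscr M$ for which every $f_i$, $i\in C$, is strongly convex, and put $\mathscr R'=\mathscr R\cap\mathscr M'$. We write $B^d$ for the closed unit ball of $R^d$ and $S^{d-1}$ for its boundary.

**PROPOSITION 1.1.** *The set $\mathscr R$ is open in $\mathscr M$, and the inclusion $\mathscr R'\subset\mathscr R$ is a weak homotopy equivalence.*

**PROPOSITION 1.2.** *Let $m=2$ and $r\ge1$. Every continuous map $B^d\to\mathscr M$ is a uniform limit of continuous maps $B^d\to\mathscr R$ if and only if $d\le n$.*

With more functions, such approximation can fail already for paths (Example 2.1). So the next theorem is not a consequence of general position.

For $0\le l\le n$ let $V_l$ be the Stiefel manifold of orthonormal $l$-frames in $R^n$. Let $T_l$ be the one-point compactification of $R^n\times V_l$. Thus $T_0=S^n$, and $T_l\simeq S^n\vee\Sigma^nV_l$, where $\Sigma$ denotes suspension. Put
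$$q=\max\{m-1-r,0\},\qquad c_l=\binom{m-1}{l+1}-\binom{q}{l+1}. \tag{1.2}$$

**THEOREM 1.1.** *The space $\mathscr R$ is weakly homotopy equivalent to the wedge which contains $c_l$ copies of $T_l$ for each $l=0,\dots,n$. (An empty wedge is a point.)*

**COROLLARY 1.1.** *If $r=0$, then $\mathscr R$ is weakly contractible. If $r\ge1$, then every continuous map $S^{d-1}\to\mathscr R$ with $1\le d\le n$ extends to a continuous map $B^d\to\mathscr R$, and this fails for $d=n+1$. The group $H_n(\mathscr R;\mathbf Z)$ is free abelian of rank*
$$\rho=c_0+\dots+c_{n-1}+2c_n ,$$
*which equals $2^{m-1}-2^q$ when $m\le n+1$.*

For example, both complements of $G$ considered above have the weak homotopy type of $S^n$. For four convex functions on $R^3$ we obtain a wedge of seven copies of $S^3$, three copies of $S^5$ and one copy of $\Sigma^3RP^3$. In this case $H_4(\mathscr R;\mathbf Z)=\mathbf Z/2$.

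For convex problems the first obstruction can be made explicit. Let $r=m$. Each $f\in\mathscr R'$ has a unique minimizer $z$. It also has a unique multiplier $\lambda$ in the standard simplex $\Delta\subset R^m$ which is supported on the active indices and satisfies $\sum\lambda_i\nabla f_i(z)=0$. Both depend continuously on $f$, and $\lambda$ lies in the $n$-skeleton $\Delta^{(n)}$. For each nonempty $A\subset[m-1]$ define
$$\Theta_A(f)=\Big(\sum_{i\in A}\lambda_i-\frac12,\ \sum_{i\in A}\lambda_i\nabla f_i(z)\Big)\in R^{n+1}. \tag{1.3}$$
This vector is nonzero, since otherwise twice the restriction of $\lambda$ to $A$ would be a second multiplier. A continuous map $u:S^n\to\mathscr R'$ therefore has degrees $d_A(u)=\deg(\Theta_A\circ u)$. The map $\lambda\circ u$ defines a class $\lambda_*(u)\in H_n(\Delta^{(n)};\mathbf Z)$.

**THEOREM 1.2.** *Let $r=m$ and $n\ge2$. A continuous map $u:S^n\to\mathscr R'$ extends to a continuous map $B^{n+1}\to\mathscr R$ if and only if $d_A(u)=0$ for all $A$ and $\lambda_*(u)=0$. If $m\le n+1$, then the last condition is automatic, and the $2^{m-1}-1$ degrees can take any prescribed integer values.*

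Several of our tools are borrowed. We encode multipliers and slacks as the positive and negative parts of one vector, following Kojima [4], and we use Segal's model of a space with an open cover [7]. This leads to topologized complexes of independent tuples. Their discrete relatives, and the device of coning with a spare point, are familiar in combinatorial topology and homological stability; see [5, 6] for such complexes.

## 2. Proofs of Propositions 1.1 and 1.2

At a minimizer of a maximum of $C^1$ functions, zero lies in the convex hull of the active gradients. For convex functions this condition is also sufficient.

We also use that the minimizer depends continuously on the function, under locally uniform convergence, among convex functions having a unique minimizer. Indeed, the values on a small sphere around the minimizer exceed the value at its centre, and this persists for nearby functions.

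Call $\Psi\in C^\infty(R^n)$ a *bowl* if it is nonnegative, strongly convex and satisfies $\nabla\Psi(0)=0$. Every function that is bounded above on bounded sets is majorized by a bowl. One can take
$$c+|x|^2+\sum_{p\ge1}(|x|/p)^{2l_p}$$
with $c$ large and with rapidly increasing integers $l_p$. We fix a bowl $\Psi\ge\phi$.

*Proof of Proposition 1.1.* The first part follows the argument of [10, Proposition 1.1]. Put $\mu(f)=\min F_f$. Let $f^p\to f$ in $\mathscr M$ and let $z_p$ minimize $F_{f^p}$. Then $\limsup\mu(f^p)\le\mu(f)$ and $\phi(z_p)\le\mu(f^p)$. Hence
$$(z_p)\text{ is bounded, its limit points minimize }F_f,\text{ and }\mu(f^p)\to\mu(f). \tag{2.1}$$
Suppose that regularity fails at every $z_p$. Pass to a subsequence on which $z_p$ converges and the active set is constant. These indices are active at the limit, and their gradients there are affinely dependent. So $\mathscr M\setminus\mathscr R$ is closed.

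Let $K\subset\mathscr R$ be compact. Add $\tau\epsilon|x|^2$, $0\le\tau\le1$, to all components of each $f\in K$. For small $\epsilon>0$ this homotopy stays in $\mathscr R$, keeps $K\cap\mathscr R'$ in $\mathscr R'$, and ends in $\mathscr R'$. This proves the second assertion. ∎

*Proof of Proposition 1.2.* For $f\in\mathscr M'$ let $y$ be the minimizer of $f_1$, and put
$$\Theta(f)=(f_2(y)-f_1(y),\nabla f_2(y))\in R^{n+1}.$$
This map is continuous. If the two active gradients at a minimizer of $F_f$ coincide, then they vanish, so that minimizer is $y$. It follows that $f\notin\mathscr R$ exactly when $\Theta(f)=0$.

Let $d\le n$ and let $u:B^d\to\mathscr M$ be continuous. After adding a small multiple of $|x|^2$, we may assume that $u$ takes values in $\mathscr M'$. A smooth map $B^d\to R^{n+1}$ has an image of measure zero. So for each $\epsilon>0$ there is a continuous map $(\beta,w):B^d\to R\times R^n$ of norm less than $\epsilon$ such that $\Theta\circ u+(\beta,w)$ has no zeros.

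Add $\beta+\langle w,x-y\rangle$ to $f_2$, and add $\epsilon(2+|x-y|^2)$ to both functions. Both functions increase, so (1.1) is preserved. The new family is regular and tends to $u$ as $\epsilon\to0$.

For $d=n+1$ take $u(\beta,w)=(\Psi,\Psi+\beta+\langle w,\cdot\rangle)$. Then $\Theta\circ u$ is the identity. If $u$ were a uniform limit of continuous maps into $\mathscr R$, it would also be a uniform limit of continuous maps $u_p$ into $\mathscr R'$. By Brouwer's theorem $\Theta\circ u_p$ has a zero for large $p$, a contradiction. For $d>n+1$, compose $u$ with a projection. ∎

**EXAMPLE 2.1.** Let $r=m=n+2$. Choose affinely independent $e_1,\dots,e_{n+1}\in R^n$ with zero sum, and consider the path
$$f_i=\Psi+\langle e_i,\cdot\rangle\quad(i\le n+1),\qquad f_m=\Psi+\theta,\qquad |\theta|\le1 .$$
On any sufficiently close continuous path, the minimizers of $\max_{i\le n+1}f_i$ lie near $0$, where the gradients are near the $e_i$. Hence all $n+1$ functions are active there, and zero is interior to the convex hull of their gradients. The minimizer $y_\theta$ is therefore unique and continuous in $\theta$. The difference $f_m(y_\theta)-f_1(y_\theta)$ changes sign. Where it vanishes, the problem has $n+2$ active functions and is not regular.

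## 3. Auxiliary results

Put $\Phi_f=\max_{i\in C}f_i$, with $\Phi_f=-\infty$ if $r=0$, and define
$$\mathscr U=\{f\in\mathscr M':\ \inf\Phi_f<\mu(f)\}.$$
If $r=0$, then $\mathscr U=\mathscr M'=\mathscr M$.

Let $r\ge1$. For $f\in\mathscr M'$ let $z=z(f)$ be the minimizer of $\Phi_f$, and define
$$\kappa(f)=(b,v),\qquad b_i=f_i(z)-\Phi_f(z),\qquad v_i=\nabla f_i(z)\quad(i\in[m]).$$
Then $\kappa$ is a continuous map from $\mathscr M'$ to
$$Y=\Big\{(b,v)\in R^m\times(R^n)^m:\ \max_{i\in C}b_i=0,\ \ 0\in\operatorname{conv}\{v_i:i\in C,\ b_i=0\}\Big\}.$$
We have $F_f\ge\Phi_f$, and $z$ is the only minimizer of $\Phi_f$. Therefore
$$f\in\mathscr U\iff b_i>0\text{ for some }i\in N, \tag{3.1}$$
$$f\notin\mathscr U\ \Longrightarrow\ z\text{ is the only minimizer of }F_f,\text{ with active set }\{i:b_i=0\}. \tag{3.2}$$
In particular, $\mathscr U$ is open in $\mathscr M'$.

**LEMMA 3.1.** *Let $r\ge1$. For every subset $Y_0\subset Y$, the map $\kappa:\kappa^{-1}(Y_0)\to Y_0$ is a weak homotopy equivalence.*

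*Proof.* For $(b,v)\in Y$ define
$$\sigma(b,v)_i(x)=\Psi(x)+b_i+\langle v_i,x\rangle. \tag{3.3}$$
The definition of $Y$ gives $\max_{i\in C}(b_i+\langle v_i,x\rangle)\ge0$ for all $x$. Hence $\sigma(b,v)\in\mathscr M'$, its point $z$ is $0$, and $\kappa\sigma$ is the identity.

Let $K\subset\mathscr M'$ be compact. We construct a homotopy from the inclusion of $K$ to $\sigma\kappa$ along which $\kappa$ does not change. For $f\in K$ write $g=\sigma\kappa(f)$ and $z_\tau=(1-\tau)z(f)$, and set
$$f_i^\tau(x)=(1-\tau)f_i(x+\tau z(f))+\tau g_i(x-z_\tau),\qquad 0\le\tau\le1.$$
At $z_\tau$ these functions have gradients $v_i$ and, up to a common constant, values $b_i$. They are strongly convex for $i\in C$. The only requirement that may fail is (1.1).

By compactness there is a bowl $\Psi_1$ such that
$$\Psi_1(x-z_\tau)\ge\phi(x)-f_1^\tau(x)\quad\text{for all }x\in R^n,\ \tau\in[0,1],\ f\in K.$$
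First add $s\Psi_1(\cdot-z(f))$, $0\le s\le1$, to all components of $f$. Next follow the path $f^\tau+\Psi_1(\cdot-z_\tau)$. Finally remove $\Psi_1$ linearly. This is the required homotopy.

The section $\sigma$ and these homotopies show that $\kappa:\kappa^{-1}(Y_0)\to Y_0$ is bijective on path components and surjective on homotopy groups. If $u$ is a map of a sphere and $\kappa u$ is null-homotopic, then so is $u\simeq\sigma\kappa u$. This gives injectivity. ∎

The next lemma says that nothing obstructs regularity once the functions without a convexity constraint raise the optimal value.

**LEMMA 3.2.** *If $r<m$, then $\mathscr R\cap\mathscr U$ is weakly contractible.*

*Proof.* The set
$$\mathscr D=\{f\in\mathscr M':\ f_m(x)>f_i(x)\text{ for all }x\in R^n\text{ and }i<m\}$$
is nonempty, convex and contained in $\mathscr R\cap\mathscr U$. It suffices to deform each compact set $K\subset\mathscr R\cap\mathscr U$ into $\mathscr D$ within $\mathscr R\cap\mathscr U$. After each deformation we denote the new compact set by $K$ again.

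*Step 1. We arrange that no $F_f$, $f\in K$, is constant on a ball.*

Let $C^k_b$ be the Banach space of $C^k$ functions with bounded derivatives of orders $0,\dots,k$. For a closed ball $B$, consider the set of $\psi\in C_b^k$ such that $f_i+\psi$ is constant on $B$ for some $f\in K$ and $i\in N$. This set is closed because $K$ is compact. Its bounded subsets restrict to relatively compact subsets of $C^k(B)$. Since the functions supported in $B$ form an infinite-dimensional space, the set has empty interior.

By Baire's theorem there is an arbitrarily small positive $\psi\in C_b^k$ that avoids these sets for all balls with rational centre and radius. Add $\tau\psi$, $0\le\tau\le1$, to the functions $f_i$ with $i\in N$. For small $\psi$ we remain in the open subset $\mathscr R\cap\mathscr U$ of $\mathscr M'$. At the end no $f_i$ is constant on a ball; for $i\in C$ this follows from strong convexity. If $F_f$ were constant on a ball, one of the finitely many closed sets $\{f_i=F_f\}$ would contain a smaller ball inside it. This is now impossible.

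*Step 2. We arrange that only $f_m$ is active at the minimizers.*

By Step 1 and the definition of $\mathscr U$, the open set
$$O_f=\{x:\ \Phi_f(x)<\mu(f)<F_f(x)\}$$
is nonempty for every $f\in K$. By (2.1), a closed ball in $O_f$ lies in $O_g$ for all $g$ near $f$. Hence there are finitely many closed balls $B_l$ and continuous functions $\eta_l:K\to[0,1]$ such that $\max_l\eta_l\equiv1$ and $B_l\subset O_f$ for all $f\in\operatorname{supp}\eta_l$. By compactness there is $\delta>0$ such that
$$\Phi_f\le\mu(f)-2\delta\ \text{ on }B_l\quad\text{whenever }f\in\operatorname{supp}\eta_l. \tag{3.4}$$

Choose smooth functions $\beta_l\ge0$ supported in $B_l$ with maximum $1$. For $p=1,2,3$ choose a smooth function $\gamma_p:R\to[0,1]$ which equals $0$ on $(-\infty,(p-1)/3]$ and $1$ on $[p/3,\infty)$. Put
$$\chi_p=\gamma_p\Big(\sum_l\eta_l(f)\beta_l\Big).$$
These functions depend continuously on $f$ and have compact support in $O_f$. Moreover, $\chi_p=1$ wherever $\chi_{p+1}>0$, and $\chi_3$ takes the value $1$ somewhere.

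By gradually adding a large constant to all components, we may assume that $\mu(f)-\delta\ge\phi$ on $\bigcup B_l$. Choose $L$ such that, for all $f\in K$, we have $L>|\mu(f)|+2\delta$ and $L>|f_i|$ on $\bigcup B_l$ for all $i$. Let $\mu$ denote the present value of $\mu(f)$. Perform the following replacements in order, each by a linear homotopy:

(a) replace $f_m$ by $(1-\chi_1)f_m+\chi_1L$;

(b) replace $f_i$ by $(1-\chi_2)f_i-\chi_2L$ for $i\in N\setminus\{m\}$;

(c) replace $f_m$ by $(1-\chi_3)f_m+\chi_3(\mu-\delta)$.

None of them changes the functions near the original minimizers. During (a) the maximum can only increase. During (b) it does not change, since $f_m=L$ wherever $\chi_2>0$. So in these two stages the minimizers stay the same, and we remain in $\mathscr R\cap\mathscr U$.

Consider stage (c). At a point with $\chi_3>0$ we have $f_m\ge\mu-\delta\ge\phi$. All other functions are at most $\mu-2\delta$ there, by (3.4) and (b). At a point with $\chi_3=0$ nothing changes. Consequently (1.1) holds, and the optimal value lies in $[\mu-\delta,\mu]$, which is above $\inf\Phi_f$. Every minimizer either is an original one or has $f_m$ as its only active function. Thus we again remain in $\mathscr R\cap\mathscr U$.

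At the end the optimal value is $\mu-\delta$, so only minimizers of the second kind are left.

*Step 3. We move into $\mathscr D$.*

By (2.1) and compactness there is $\epsilon>0$ such that $f_i-f_m<-\epsilon$ at every minimizer of $F_f$, for all $f\in K$ and $i<m$. Choose a smooth function $\gamma\ge0$ which vanishes on $(-\infty,-\epsilon]$ and satisfies $\gamma(s)>s$ for all $s$. Replace $f_m$ by
$$f_m+\tau\sum_{i<m}\gamma(f_i-f_m),\qquad0\le\tau\le1.$$
This does not decrease the maximum and changes nothing near the minimizers. It ends in $\mathscr D$. ∎

We now introduce finite-dimensional models. For an integer $a\ge0$ and a finite set $I$, let $P(a,I)$ be the space of affinely independent families $(u_1,\dots,u_a,(v_i)_{i\in I})$ in $R^n$. For a finite set $S$ define
$$D(a,S)=\Big(\bigsqcup_{I\subset S}[0,1]^I\times P(a,I)\Big)\Big/\sim .$$
Here $t_i\in[0,1]$ is the *weight* of $v_i$, and $\sim$ forgets a point $v_i$ whose weight is zero. Let $E(a,S)\subset D(a,S)$ be the subspace where some weight equals $1$. Put
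$$Z(a,S)=D(a,S)/E(a,S),\qquad X_S=E(0,S).$$
As usual, $D/\emptyset$ is $D$ with a disjoint base point.

Scaling the weights shows that $D(a,S)$ is the mapping cylinder of the projection $E(a,S)\to P(a,\emptyset)$. In particular, $E(a,S)\subset D(a,S)$ is a cofibration, and $D(1,S)\simeq R^n$ is contractible. Let $p:D(a+1,S)\to D(a,S)$ be the map that forgets $u_{a+1}$.

**LEMMA 3.3.** *Let $S\ne\emptyset$. The map $Z(a+1,S)\to Z(a,S)$ induced by $p$ is null-homotopic as a based map. The map $p:E(1,S)\to X_S$ is null-homotopic.*

*Proof.* Fix $i\in S$. We deform $p$ in two stages.

First replace $v_i$, when it is present, by $(1-\tau)v_i+\tau u_{a+1}$. Since $u_{a+1}$ itself is forgotten, the resulting family is affinely independent. At $\tau=1$ the point with label $i$ is $u_{a+1}$. If the label $i$ is absent, we may likewise regard it as placed at $u_{a+1}$ with weight zero.

Second, keep this point at $u_{a+1}$ and replace its weight by $(1-\tau)t_i+\tau$.

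Both stages are continuous on each set $[0,1]^I\times P(a+1,I)$ and respect the identifications. Both map $E(a+1,S)$ into $E(a,S)$. The final map takes values in the subspace $\{t_i=1\}$ of $E(a,S)$, which proves the first assertion. For $a=0$ this subspace is homeomorphic to the contractible space $D(1,S\setminus\{i\})$, which proves the second. ∎

**LEMMA 3.4.** *Let $S\neq\emptyset$ and $i\notin S$. There is a homotopy equivalence*
$$X_{S\cup\{i\}}\to X_S\vee Z(1,S) \tag{3.5}$$
*which is the identity on $X_S$. The space $Z(1,S)$ is homotopy equivalent to the wedge containing $\binom{|S|-1}{l}$ copies of $T_l$ for each $l=0,\dots,n$.*

*Proof.* Regard $v_i$ as an additional point $u$, and regard $t_i$ as a cylinder coordinate. Then $X_{S\cup\{i\}}$ is the double mapping cylinder of
$$X_S\xleftarrow{\ p\ }E(1,S)\hookrightarrow D(1,S).$$
By Lemma 3.3 we may replace $p$ by a constant map without changing the homotopy type relative to $X_S$. This gives (3.5).

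In the same way, $Z(a,S\cup\{i\})$ is the reduced mapping cone of $p:Z(a+1,S)\to Z(a,S)$. Lemma 3.3 gives
$$Z(a,S\cup\{i\})\simeq Z(a,S)\vee\Sigma Z(a+1,S).$$
By induction, $Z(1,S)$ is a wedge containing $\binom{|S|-1}{l}$ copies of $\Sigma^lZ(l+1,\{*\})$ for each $l\ge0$.

The space $Z(l+1,\{*\})$ is the mapping cone of the projection $P(l+2,\emptyset)\to P(l+1,\emptyset)$. It is a point if $l>n$. Let $l\le n$. Apply the Gram–Schmidt process to $u_2-u_1,u_3-u_1,\dots$. Up to homotopy equivalence, this identifies the projection with $V_{l+1}\to V_l$, where $V_{n+1}=\emptyset$.

The latter map is the unit sphere bundle of the vector bundle $\nu$ whose fibre over a frame is its orthogonal complement. Its mapping cone is therefore the Thom space of $\nu$. The $l$-fold suspension of this space is the Thom space of $\nu\oplus R^l$. The frame itself identifies $\nu\oplus R^l$ with the trivial bundle $V_l\times R^n$. Hence $\Sigma^lZ(l+1,\{*\})\simeq T_l$. ∎

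## 4. Proof of Theorem 1.1

We use the following published facts.

(T1) Let a metrizable space be the union of finitely many open sets $U_i$. Glue the products $\Delta^I\times\bigcap_{i\in I}U_i$, where $\Delta^I$ is the simplex with nonempty vertex set $I$, along faces by means of the inclusions. The projection from the glued space to the union is a homotopy equivalence. Compatible homotopy equivalences from the intersections to the spaces of another such diagram induce a homotopy equivalence of the glued spaces. See [7] and [2, Propositions 4G.1 and 4G.2].

(T2) If a map between two spaces with open covers restricts to weak homotopy equivalences between all corresponding finite intersections, then it is a weak homotopy equivalence [2, Corollary 4K.2].

If $r=0$, then all $c_l$ vanish and the theorem is Lemma 3.2. Let $r\ge1$. Define open subsets of $Y$ by
$$Y_1=\{(b,v)\in Y:\ (v_i)_{b_i\ge0}\text{ is affinely independent}\},$$
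$$Y_2=\{(b,v)\in Y:\ b_i>0\text{ for some }i\in N\}.$$
By (3.1) and (3.2),
$$\mathscr U=\kappa^{-1}(Y_2),\qquad\mathscr R'\cup\mathscr U=\kappa^{-1}(Y_1\cup Y_2).$$

If $N=\emptyset$, then $Y_2$ and $\mathscr U$ are empty. If $N\ne\emptyset$, then $Y_2$ is contractible: first scale $v$ to zero, and then move $b$ linearly to the vector equal to $0$ on $C$ and to $1$ on $N$. In this case Lemmas 3.1 and 3.2 show that $\mathscr U$ and $\mathscr R'\cap\mathscr U=\mathscr R\cap\mathscr U$ are weakly contractible. Apply (T2) to the covers $\{\mathscr R',\mathscr R'\cap\mathscr U\}$ and $\{\mathscr R',\mathscr U\}$. It shows that the inclusion $\mathscr R'\subset\mathscr R'\cup\mathscr U$ is a weak homotopy equivalence.

In both cases, Proposition 1.1 and Lemma 3.1 now give
$$\mathscr R\text{ is weakly homotopy equivalent to }Y_1\cup Y_2. \tag{4.1}$$

For $i\in[m]$ and $S\subset[m]$ put
$$U_i=\{(s,w)\in R^m\times(R^n)^m:\ s_i>0,\ (w_j)_{s_j\ge0}\text{ is affinely independent}\},\qquad U(S)=\bigcup_{i\in S}U_i .$$
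These sets are open.

For $(b,v)\in Y_1$ there is a unique $\lambda\in\Delta$ supported on $\{i\in C:b_i=0\}$ with $\sum\lambda_iv_i=0$. It is continuous in $(b,v)$, because its graph is closed and $\Delta$ is compact. The formulas
$$s=b+\alpha\lambda,\qquad w_i=v_i+y$$
define a homeomorphism $(b,v,\alpha,y)\mapsto(s,w)$ from $Y_1\times(0,\infty)\times R^n$ onto $U(C)$. Indeed, with $s_i^+=\max\{s_i,0\}$, the inverse is determined by
$$\alpha=\sum_{i\in C}s_i^+,\qquad\lambda_i=s_i^+/\alpha\quad(i\in C),\qquad y=\sum_{i\in C}\lambda_iw_i .$$
Under this homeomorphism the condition $(b,v)\in Y_2$ corresponds to $(s,w)\in U(N)$. Thus we have a homotopy equivalence of pairs
$$(Y_1,\,Y_1\cap Y_2)\simeq(U(C),\,U(C)\cap U(N)). \tag{4.2}$$

For nonempty $I\subset[m]$, the map $(s,w)\mapsto(w_i)_{i\in I}$ from $\bigcap_{i\in I}U_i$ to $P(0,I)$ is a homotopy equivalence. To see this, move $s$ linearly to the vector equal to $1$ on $I$ and to $-1$ elsewhere. The set $\{j:s_j\ge0\}$ does not grow during this motion. Then scale the vectors $w_j$, $j\notin I$, to zero.

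These equivalences carry inclusions of intersections to forgetful maps. Identify $\Delta^I$ radially with $\{t\in[0,1]^I:\max t_i=1\}$. Then (T1) gives
$$U(S)\simeq X_S,\quad\text{compatibly with inclusions of the sets }S. \tag{4.3}$$

If $N=\emptyset$, then (4.2) and (4.3) give $Y_1\cup Y_2\simeq X_{[m]}$. Let $N\ne\emptyset$. By (T1), a union of two open sets is homotopy equivalent to the double mapping cylinder over their intersection. Since $Y_2$ is contractible, we obtain the following equivalences of mapping cones:
$$\begin{aligned}Y_1\cup Y_2&\simeq\operatorname{cone}(Y_1\cap Y_2\to Y_1)\simeq\operatorname{cone}\big(U(C)\cap U(N)\to U(C)\big)\\&\simeq\operatorname{cone}\big(U(N)\to U([m])\big)\simeq\operatorname{cone}(X_N\to X_{[m]}).\end{aligned}$$

Put $r_0=\min\{r,m-1\}$ and $S_0=\{r_0+1,\dots,m\}$. Since $X_{\{m\}}=R^n$ is contractible, in both cases
$$Y_1\cup Y_2\simeq\operatorname{cone}(X_{S_0}\to X_{[m]}). \tag{4.4}$$

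By Lemma 3.4 and induction, $X_S$ is path connected for every nonempty $S$. So the wedge points in (3.5) may be chosen freely. Adding the indices $r_0,r_0-1,\dots,1$ in turn, we obtain a homotopy equivalence
$$X_{[m]}\to X_{S_0}\vee\bigvee_{i=1}^{r_0}Z(1,\{i+1,\dots,m\})$$
which is the identity on $X_{S_0}$. Hence the cone in (4.4) is homotopy equivalent to the wedge of these spaces $Z$. By Lemma 3.4, the number of copies of $T_l$ in this wedge is
$$\sum_{i=1}^{r_0}\binom{m-i-1}{l}=\binom{m-1}{l+1}-\binom{m-1-r_0}{l+1}=c_l .$$
Together with (4.1), this proves Theorem 1.1. ∎

*Proof of Corollary 1.1.* Each $T_l$ is a CW complex with one vertex and no other cells of dimension less than $n$, and $H_n(T_l)\cong H_0(V_l)$. The manifold $V_l$ is connected for $l<n$, while $V_n=O(n)$ has two components. This gives the connectivity and the rank $\rho$. If $r\ge1$, then $\rho\ge c_0\ge1$, so $\pi_n(\mathscr R)\ne0$ by the Hurewicz theorem. If $m\le n+1$, then $c_n=0$, and the binomial theorem gives $\rho=2^{m-1}-2^q$. ∎

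## 5. Proof of Theorem 1.2

By Proposition 1.1, Corollary 1.1 and the Hurewicz theorem, $\mathscr R'$ is simply connected and
$$\pi_n(\mathscr R')\cong\pi_n(\mathscr R)\cong\mathbf Z^\rho,\qquad\rho=\sum_{j=1}^{n+1}\binom{m-1}{j}+\binom{m-1}{n+1}.$$
The invariants $((d_A)_A,\lambda_*)$ define a homomorphism on this group. To prove that it is injective, it suffices to find $\rho$ linearly independent elements in its image.

Let $\Omega$ be the set of all $(t,v)\in\Delta\times(R^n)^m$ such that $(v_i)_{t_i>0}$ is affinely independent. On $\Delta\times(R^n)^m$ define
$$\Theta_A(t,v)=\Big(\sum_{i\in A}t_i-\frac12,\ \sum_{i\in A}t_i(v_i-\bar v)\Big),\qquad\bar v=\sum_{i=1}^m t_iv_i .$$
If $\Theta_A(t,v)=0$, then the coefficients
$$t_i\quad(i\in A),\qquad-t_i\quad(i\notin A) \tag{5.1}$$
form a nontrivial affine dependence among the $v_i$. So $\Theta_A$ has no zeros on $\Omega$. Our invariants are therefore defined for spheres in $\Omega$, with $t$ in place of $\lambda$. They agree with the earlier ones under the map
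$$\mathscr R'\to\Omega,\qquad f\mapsto\big(\lambda,(\nabla f_i(z))_{i\in[m]}\big). \tag{5.2}$$

The map (5.2) has a right inverse up to homotopy. For $(t,v)\in\Omega$ put
$$s_i=t_i-\frac1{2m},\qquad\lambda_i=\frac{s_i^+}{\sum_js_j^+},\qquad b_i=\min\{s_i,0\},\qquad v_i'=v_i-\sum_j\lambda_jv_j .$$
The problem $\sigma(b,v')$ of (3.3) belongs to $\mathscr R'$, and (5.2) sends it to $(\lambda,v')$. The segment from $(t,v)$ to $(\lambda,v')$ lies in $\Omega$. Hence it suffices to construct the required spheres in $\Omega$.

Let $J\subset[m-1]$ have $j$ elements, where $1\le j\le n+1$. Write $R^n=R^{j-1}\oplus R^{n+1-j}$. Choose affinely independent points $e_i\in R^{j-1}$, $i\in J$, with zero sum. Consider the $(n+1)$-dimensional ball
$$Q_J=\Delta^{J\cup\{m\}}\times B^{n+1-j}.$$
Map $(t,w)\in Q_J$ to $(t,v)$, where $v_i=e_i$ for $i\in J$, $v_m=w$, and the other $v_i$ are zero.

The points indexed by $J\cup\{m\}$ are affinely independent if $w\ne0$. If $w=0$, their only affine dependence, up to a factor, has the coefficients
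$$1/j\quad(i\in J),\qquad-1\quad(i=m). \tag{5.3}$$
All these coefficients are nonzero. Thus $\partial Q_J$ is mapped into $\Omega$. Denote this sphere by $u_J$.

Suppose that $\Theta_A$ vanishes at a point of $Q_J$. Compare (5.1) with (5.3), and recall that $m\notin A$. We find that
$$J\subset A,\qquad w=0,\qquad t_m=\tfrac12,\qquad t_i=\tfrac1{2j}\quad(i\in J). \tag{5.4}$$
Conversely, if $J\subset A$, then on $Q_J$ we have
$$\Theta_A=\Big(\frac12-t_m,\ \ t_m\sum_{i\in J}t_ie_i-t_m(1-t_m)w\Big).$$
The quantities $t_m$, $\sum_{i\in J}t_ie_i$ and $w$ are affine coordinates on $Q_J$. So the point (5.4) is a nondegenerate interior zero. With a suitable orientation of $Q_J$ we get
$$d_A(u_J)=\begin{cases}1,&J\subset A,\\0,&J\not\subset A.\end{cases} \tag{5.5}$$
This array is triangular with respect to inclusion. Hence the degree vectors of the spheres $u_J$ are linearly independent.

For $j=n+1$, let $u_J'$ be obtained from $u_J$ by applying a linear reflection of $R^n$ to all the $v_i$. This reverses the sign of every degree and leaves $t$ unchanged. So the sum of the invariants of $u_J$ and $u_J'$ has all degrees zero, and its $\lambda_*$-component is $\pm2[\partial\Delta^{J\cup\{m\}}]$. These classes are linearly independent in $H_n(\Delta^{(n)})$, because the face $\Delta^J$ occurs in only one of them.

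We have found $\sum_{j=1}^{n+1}\binom{m-1}{j}+\binom{m-1}{n+1}=\rho$ linearly independent elements of the image. This proves the extension criterion.

Finally, let $m\le n+1$. Then $\Delta^{(n)}=\Delta$ is contractible, so $\lambda_*=0$. Every nonempty $J\subset[m-1]$ occurs in the construction, and (5.5) is a square triangular matrix with unit diagonal. It is invertible over $\mathbf Z$, so every collection of degrees is attained. Theorem 1.2 is proved. ∎
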